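\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ad}{\operatorname{ad}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}

\title{Simultaneous approximate tracking of moduli and phases for
Schr\"odinger equations with rough controlled potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finitely many bilinear Schr\"odinger equations sharing one scalar
control of unrestricted amplitude. The domains are arbitrary, and the
uncontrolled potentials are locally bounded and bounded below. For generic
controlled potentials in the little H\"older space of any order $\alpha<3/2$,
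the propagator approximately follows every continuous curve of unitary
operators issued from the identity, phases included and with no change of
time. No spectral condition is needed. On an interval, with bounded
uncontrolled potentials, this holds for all $\alpha<2$, and we give a
necessary and sufficient condition within a class of rough gap series. Such
tracking is impossible if a controlled potential is $C^2$ on some open set, or
if the control is confined to a half-line.
\end{abstract}

\section{Introduction}

\subsection{Physical context}

Quantum particles exposed to a common field of intensity $u(t)$ are described
by the equations
\begin{equation}\label{sys}
i\partial_t\psi_j=\big(-\Delta+V_j(x)+u(t)W_j(x)\big)\psi_j,
\qquad x\in\Omega_j,\quad 1\le j\le p .
\end{equation}
For bounded $W_j$, exact controllability in $L^2$ fails \cite{BMS}.
Approximate controllability of one equation holds under non-resonance and
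connectedness conditions \cite{CMSB,BCCS}, which are generic \cite{MS}.
Tracking is a stronger requirement: the state has to stay near a given curve
during the whole motion.

Chambrion \cite{C} proved a tracking theorem for systems such as \eqref{sys},
with small controls. He assumes that the uncontrolled operators have bases of
eigenvectors with simple, jointly rationally independent eigenvalues, and that
the couplings connect all levels and distinguish the equations. The conclusion
has two limitations. Only the \emph{moduli} of the coordinates in the
eigenbasis are followed, and the curve is followed \emph{up to a change of
time}. The same paper gives an example, with nonnegative controls, in which
moduli and phases cannot both be followed.

The most general tracking theorem known to us is due to Boscain, Caponigro and
Sigalotti \cite[Theorem 2.8]{BCS}. It replaces non-resonance by a Lie
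algebraic condition on Galerkin approximations, and it keeps both limitations.
Other advances concern the end point of the trajectory only. They include
small-time controllability for particular systems, with one control \cite{BCC}
or several \cite{BP1,BP2}, and a controllability criterion without gap
conditions for rank-one controls \cite{L}.

We remove both limitations, together with the spectral assumptions, for
generic controlled potentials of low regularity. The controls have to be large
and the $W_j$ nowhere $C^2$, and we prove that both requirements are
necessary. When the spectrum is pure point, we also recover the conclusion of
\cite{C}, with small controls, whatever the resonances. Unlike \cite{C,BCS},
we consider only bounded $W_j$.

The mechanism is the dynamical Stark effect \cite{AT}: a field tuned near a
transition shifts the energy of the lower level while hardly populating the
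upper one. If $W_j$ is rough, transitions to very high energies produce shifts
of any size and either sign, although $\int_0^tu$ remains small.

\subsection{Mathematical framework}

For $1\le j\le p$, let $\Omega_j\subset\R^{d_j}$ be a nonempty connected open
set. The potential $V_j\in L^\infty_{\rm loc}(\Omega_j)$ is real and bounded
below, and $W_j\in L^\infty(\Omega_j)$ is real. Let $H_j$ be the Friedrichs
(Dirichlet) extension of $-\Delta+V_j$ from $C_c^\infty(\Omega_j)$, acting in
$\cH_j=L^2(\Omega_j)$. Some of the $H_j$ may coincide. We set
\[
\cH=\bigoplus_j\cH_j,\qquad H=\bigoplus_jH_j,\qquad W=\bigoplus_jW_j,
\]
and denote by $\Phi_u(t)$ the propagator of $H+u(t)W$, for $u$ integrable.

Let $\cB=\bigoplus_j\cB(\cH_j)$ be the algebra of bounded block diagonal
operators. Let $G$ be its unitary group, with the strong topology. A
\emph{path} is a continuous map $c:[0,T]\to G$ with $c(0)=1$. We say that
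\eqref{sys} has the \emph{full tracking property} if, for every $T>0$, every
path $c$ on $[0,T]$, every finite set $F\subset\cH$ and every $\varepsilon>0$,
there is a piecewise constant $u:[0,T]\to\R$ such that
\begin{equation}\label{full}
\|\Phi_u(t)\psi-c(t)\psi\|<\varepsilon
\qquad\text{for all }t\in[0,T],\ \psi\in F.
\end{equation}
Density matrices are trace norm limits of finite rank operators. Hence this
property allows one to follow the $p$ curves $c_j(t)\varrho_jc_j(t)^*$ at
once, in trace norm and uniformly in $t$, for any density matrices $\varrho_j$
on $\cH_j$.

For $\alpha\ge0$, let $X^\alpha(\Omega)$ be the little H\"older space. It is
the closure, for the $C^\alpha(\Omega)$ norm, of the restrictions to $\Omega$
of real functions in $C_b^\infty(\R^d)$ (smooth, and bounded with all their
derivatives). If $\Omega$ is bounded and smooth, then $X^0=C(\overline\Omega)$
and $X^1=C^1(\overline\Omega)$. For a function $f$ on $(0,\pi)$ and $m\in\Z$,
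we write $\widehat f(m)=\frac1\pi\int_0^\pi f(x)\cos(mx)\,dx$.

\subsection{Main results}

\begin{theorem}\label{main}
Fix the $\Omega_j$ and the $V_j$ as above, and let $0\le\alpha<3/2$. The
families $(W_1,\dots,W_p)$ for which \eqref{sys} has the full tracking
property form a dense $G_\delta$ subset of $\prod_jX^\alpha(\Omega_j)$. If
every $\Omega_j$ is $(0,\pi)$ and every $V_j$ is bounded, the same is true for
$0\le\alpha<2$.
\end{theorem}

On the interval there is an explicit criterion. Call an infinite set
$\Lambda\subset\N=\{1,2,\dots\}$ \emph{sparse} if the differences between its
consecutive elements tend to infinity.

\begin{theorem}\label{interval}
Let $\Omega_j=(0,\pi)$ and let $V_j,W_j$ be bounded. Assume that there is a
sparse set $\Lambda$ such that, for each $j$, the sequence
$m^2\widehat W_j(m)$ is unbounded on $\Lambda$ and bounded on
$\N\setminus\Lambda$. Then \eqref{sys} has the full tracking property if and
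only if
\begin{itemize}
\item[(a)] for each $j$, $\gcd\{m\in\N:\widehat W_j(m)\ne0\}=1$;
\item[(b)] for $j\ne j'$, neither $W_{j'}(x)-W_j(x)$ nor
$W_{j'}(x)-W_j(\pi-x)$ is almost everywhere constant.
\end{itemize}
\end{theorem}

For example, the $W_j$ may be distinct positive multiples of a Weierstrass
function
\begin{equation}\label{weier}
\mathcal W_\beta(x)=\sum_{r\ge0}2^{-\beta r}\cos(2^rx),\qquad 0<\beta<2 .
\end{equation}
The exponent $2$ in Theorem \ref{main} is optimal, by Proposition \ref{no}. We
do not know the optimal exponent for general domains.

The next statement makes the link with small controls.

\begin{prop}\label{small}
Assume that each $H_j$ has an orthonormal basis of eigenvectors, and that the
operators $\Phi_u(T)$, for $T>0$ and $u$ piecewise constant, are dense in $G$.
Let $c,F,\varepsilon$ be as in \eqref{full} and let $\delta>0$. There are
$T_u>T$, a piecewise constant $u:[0,T_u]\to[-\delta,\delta]$ and a continuous
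nondecreasing surjection $\tau:[0,T_u]\to[0,T]$ such that, for $\psi\in F$ and
$t\in[0,T_u]$,
\begin{equation}\label{slow}
\|e^{itH}\Phi_u(t)\psi-c(\tau(t))\psi\|<\varepsilon,\qquad
\|\Phi_u(T_u)\psi-c(T)\psi\|<\varepsilon .
\end{equation}
\end{prop}

The factor $e^{itH}$ does not change the moduli of the coordinates in an
eigenbasis, so \eqref{slow} contains the conclusion of \cite{C}. The density
assumption is clearly necessary for \eqref{slow}. It follows from the full
tracking property, and hence holds for the controlled potentials given by the
two theorems.

\subsection{Content of the paper}

Section \ref{S2} attaches to \eqref{sys} a Lie algebra of bounded operators,
which equals $\cB$ exactly when full tracking holds. In Section \ref{S3} we
compute Stark shifts on an interval and prove Theorem \ref{interval}. In
Section \ref{S4} we obtain arbitrary potentials as Stark shifts in any domain,
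and use them to wall off a cube in which Theorem \ref{interval} applies. This
gives Theorem \ref{main}. Proposition \ref{small} is proved at the end of that
section, and Section \ref{S5} contains the obstructions.

\section{Lie saturation for paths}\label{S2}

We adapt the saturation method of Jurdjevic and Kupka \cite{JK}, applied to
end points of Schr\"odinger trajectories in \cite{BP2}, to entire paths.

\subsection{Trackable paths}

Paths on $[0,T]$ are said to converge if they converge strongly, uniformly in
time. This topology is metrizable and separable. The convergence is uniform on
compact subsets of $\cH$, so it is compatible with products and inverses.

A path is \emph{trackable} if it is a limit of propagators $\Phi_u$. Piecewise
constant controls and integrable controls give the same notion, because
$\|\Phi_u(t)-\Phi_v(t)\|\le\|W\|\,\|u-v\|_{L^1}$. Limits of trackable paths
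are trackable. So are concatenations, where $c_1$ on $[0,T_1]$ is continued by
$c_2(t-T_1)c_1(T_1)$.

We use two classical facts about self-adjoint operators (see
\cite[Chapter IX]{Kato} and \cite[Sections VIII.7--8]{RS}).
\begin{itemize}
\item[(F1)] If $K_n\to K$ in the strong resolvent sense, for instance
pointwise on a common core, then $e^{-itK_n}\to e^{-itK}$ strongly, uniformly
for bounded $t$.
\item[(F2)] If $R$ is bounded and $h=T/m$, then
$(e^{-ihR}e^{-ihK})^l-e^{-ilh(K+R)}\to0$ strongly as $m\to\infty$, uniformly
in $0\le l\le m$ (Trotter's formula).
\end{itemize}

\begin{prop}\label{pert}
Let $W^n,Q,R\in\cB$ be self-adjoint. If the propagators of $H+u_n(t)W^n$
converge to $e^{-it(H+Q)}$ on $[0,T]$, then those of $H+R+u_n(t)W^n$ converge
to $e^{-it(H+R+Q)}$.
\end{prop}

\begin{proof}
Call $\Phi_n$ the former propagators and $\Phi_\infty$ their limit. For
$n\le\infty$ the perturbed propagator is $\Phi_nY_n$, where
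$i\dot Y_n=R_nY_n$ and $R_n=\Phi_n^{-1}R\Phi_n$. By Duhamel's formula,
\[
\|(Y_n(t)-Y_\infty(t))\psi\|\le
\int_0^T\|(R_n(s)-R_\infty(s))Y_\infty(s)\psi\|\,ds\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{prop}\label{dense}
Concatenations of paths $e^{-itQ}$, with $Q\in\cB$ self-adjoint, are dense in
the set of paths on $[0,T]$.
\end{prop}

\begin{proof}
Given unit vectors $a,b$, there is a unitary $g$, equal to $1$ on
$\{a,b\}^\perp$, with $ga=b$ and $\|g-1\|=\|a-b\|$. Indeed, on their span one
takes a scalar or an element of $SU(2)$. Moving the vectors one at a time, we
see that two orthonormal families of $N$ vectors, at termwise distance at most
$\eta$, are related by a unitary $g$ with $\|g-1\|\le2^N\eta$. We can write
$g=e^{-iQ}$ with $\|Q\|\le\frac\pi2\|g-1\|$.

Now fix $N$ orthonormal vectors in each $\cH_j$. Subdivide $[0,T]$ so that
their images under $c(t)$ move by at most $\eta$ on each subinterval, and
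interpolate by such exponentials in each block. On these vectors the error is
$O(2^N\eta)$.
\end{proof}

\subsection{A Lie algebra of bounded operators}

Let $\cD$ be the set of block diagonal self-adjoint operators $K$ such that
$e^{-itK}$ is trackable on every $[0,T]$. It contains $H$, and by (F1) it is
closed under strong resolvent limits. Define
\[
\fs=\{Q=Q^*\in\cB:\ K+sQ\in\cD\text{ for all }K\in\cD,\ s\in\R\},
\qquad\fg=\fs+i\fs .
\]

\begin{prop}\label{sat}
\begin{itemize}
\item[(i)] Let $Q=Q^*\in\cB$. If there is one $K_0$ such that $K_0+sQ\in\cD$
for all $s\in\R$, then $Q\in\fs$. In particular $W\in\fs$.
\item[(ii)] $\fg$ is a complex Lie algebra, and $\fs$ is closed under strong
limits of sequences.
\item[(iii)] If $K\in\cD$ and $Q\in\fs$, the propagators of $K+u(t)Q$ and
their limits are trackable.
\item[(iv)] Full tracking holds if and only if $\fg=\cB$. It is not affected
by adding bounded real functions to the $V_j$.
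\end{itemize}
\end{prop}

\begin{proof}
Call $g\in G$ an \emph{$r$-kick} if there are trackable paths
$c_n:[0,\tau_n]\to G$ such that $\tau_n\to0$, $c_n(\tau_n)\to g$, and
\[
\limsup_n\sup_t\|c_n(t)\psi-\psi\|\le r\|\psi\|\qquad(\psi\in\cH).
\]
The product of an $r$-kick and an $r'$-kick is an $(r+r')$-kick.

Let $R=R^*\in\cB$. Suppose that for small $h>0$ there is an $r(h)$-kick $g_h$,
with $r(h)\to0$ and $\|g_h-e^{-ihR}\|=o(h)$. We claim that $K+R\in\cD$ for
every $K\in\cD$. Put $h=T/m$ and repeat the following $m$ times: follow
$e^{-itK}$ for a time $h-\tau_n$, then follow the path $c_n$ attached to
$g_h$. This gives a trackable path. Apply it to $\psi$ and let $n\to\infty$.
On $[lh,(l+1)h]$, the upper limit of its uniform distance to
\[
e^{-i(t-lh)K}(g_he^{-ihK})^l\psi
\]
is at most $r(h)\|\psi\|$. Replacing $g_h$ by $e^{-ihR}$ costs
$m\,o(h)\|\psi\|$. The claim follows from (F2) as $m\to\infty$.

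(i) The path $e^{-it(K_0+sQ/\tau)}$, $0\le t\le\tau$, is trackable, and
$\tau K_0+sQ\to sQ$ on $D(K_0)$ as $\tau\to0$. By (F1), $e^{-isQ}$ is an
$|s|\,\|Q\|$-kick. Apply the claim with $R=sQ$ and $g_h=e^{-ihR}$.

(ii) The set $\fs$ is a real vector space by its definition, and it is closed
by (F1). For $Q_1,Q_2\in\fs$, apply the claim with $R=-i[Q_1,Q_2]$ and the
$O(\sqrt h)$-kick
\[
g_h=e^{-i\sqrt hQ_1}e^{-i\sqrt hQ_2}e^{i\sqrt hQ_1}e^{i\sqrt hQ_2}
=e^{-ihR}+O(h^{3/2}).
\]
Replacing $Q_1$ by $sQ_1$, we get $R\in\fs$.

(iii) This follows by concatenation.

(iv) Full tracking implies $\fg=\cB$ by definition. Conversely, let $\fg=\cB$
and $Q=Q^*\in\cB$. The operators $H-H\mathbf 1_{[-n,n]}(H)+Q$ belong to $\cD$
and tend to $Q$ on $D(H)$. Hence $Q\in\cD$, and Proposition \ref{dense} gives
full tracking. Finally, by (i) and Proposition \ref{pert}, $\fs$ does not
change under a bounded perturbation of $H$.
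\end{proof}

Given an orthonormal family $(\phi_k)$, we write
$E_{kl}=\langle\phi_l,\cdot\rangle\phi_k$. Operators on a closed subspace are
extended by zero. We shall often use the following two remarks.
\begin{itemize}
\item[(A1)] If $\Pi$ is an orthogonal projection, $\ad\Pi$ is diagonalizable
with eigenvalues in $\{0,\pm1\}$. The components of $X$ for $1$ and $-1$ are
$\Pi X(1-\Pi)$ and $(1-\Pi)X\Pi$. So if $\Pi'$ is a second orthogonal
projection with $\Pi\Pi'=0$, the map $X\mapsto\Pi X\Pi'$ is a polynomial in
$\ad\Pi$ and $\ad\Pi'$.
\item[(A2)] Let $(\phi_k)$ be an orthonormal basis of an infinite dimensional
closed subspace $\mathcal K\subset\cH_j$. If $E_{kl}\in\fg$ for all $k\ne l$,
then $\cB(\mathcal K)\subset\fg$. Indeed
$[E_{kl},E_{lk}]=E_{kk}-E_{ll}\to E_{kk}$ strongly as $l\to\infty$, and a
bounded self-adjoint operator is the strong limit of its finite sections.
\end{itemize}

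\section{Tracking on an interval}\label{S3}

In this section $\Omega_j=(0,\pi)$. By Proposition \ref{sat}(iv) we may take
$V_j=0$. The eigenfunctions $\phi_k=\sqrt{2/\pi}\sin kx$ have eigenvalues
$k^2$, and for every bounded $f$,
\begin{equation}\label{coef}
\langle\phi_k,f\phi_l\rangle=\widehat f(k-l)-\widehat f(k+l).
\end{equation}

\subsection{Shifting one energy level}

\begin{prop}\label{stark}
Let $a(m)=\max_j|\widehat W_j(m)|$. Assume that $m^2a(m)$ is unbounded, but
bounded outside a sparse set $\Lambda$. There is $\gamma\in\R^p$ with
$\max_j|\gamma_j|=1$ such that $D_k=\bigoplus_j\gamma_j^2E_{kk}$ belongs to
$\fs$ for every $k$.
\end{prop}

\begin{proof}
\emph{Step 1: choice of the control.} We first select peaks of $a$, in the
manner of P\'olya. For $\ell\in\N$, let $n$ maximize $a(m)\min(m,\ell)^2$ over
$m\in\N$. A maximizer exists since $a(m)\to0$. Put $\epsilon=a(n)$. The
maximum is at most $n^2\epsilon$ and tends to infinity with $\ell$. Thus
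$n\to\infty$, and eventually $n\in\Lambda$ and $n+r\notin\Lambda$ for each
fixed $r\ne0$. Along a subsequence we have, for all $m\in\N$ and $r\in\Z$,
\begin{equation}\label{peak}
n^2\epsilon\to\infty,\qquad a(m)\le\epsilon\max(1,n^2/m^2),\qquad
\widehat W_j(n+r)/\epsilon\to\gamma_j\delta_{r0},
\end{equation}
with $\max_j|\gamma_j|=1$. We may also assume that $\sqrt2\,n$ converges
modulo $1$.

Fix $k$. Since $2\sqrt2\,k\notin\Z$, there are $\sigma\in\{\pm1\}$ and
$\kappa\in(0,1/4)$ such that $N=n+\sigma k$ satisfies, for large $n$,
\begin{equation}\label{pell}
\operatorname{dist}(\sqrt2\,N,\Z)\ge2\kappa .
\end{equation}
Fix $s\ne0$ and a real number $\nu$ of the same sign, and set
\[
\rho=\sqrt{s\nu},\qquad\omega=N^2-k^2+\nu,\qquad
u(t)=2\rho\epsilon^{-1}\cos\omega t .
\]
This control does not depend on $j$. We study its action on $\phi_q$, for a
fixed $q$, in one equation, and drop the index $j$. Limits are taken as
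$n\to\infty$, and constants do not depend on $n$.

\emph{Step 2: change of gauge.} Write $W/\epsilon=\omega Z+P$, where
\[
Z(x)=\frac1{\epsilon\omega}\sum_{|m|\le n/10}\widehat W(m)e^{imx}.
\]
By \eqref{peak}, $m^2|\widehat Z(m)|\le2$ for large $n$, and
$\widehat Z(m)\to0$ for each $m$. Dominated convergence gives
$\|Z\|_{L^\infty}\to0$ and $\eta:=\|Z'\|_{L^2}\to0$. For each $n$ the function
$P$ is bounded. By \eqref{coef} and \eqref{peak},
\begin{equation}\label{P}
\sup_m|\widehat P(m)|\le100,\qquad
\langle\phi_N,P\phi_m\rangle\to\sigma\gamma\,\delta_{mk}
\quad\text{for each fixed }m .
\end{equation}
Put $L=2Z'\partial_x+Z''$. The substitution
$\psi=e^{-2i\rho\sin(\omega t)Z}\chi$ turns $H+u(t)W$ into
\[
\widetilde H(t)=H+\rho e^{-i\omega t}(P-L)+\rho e^{i\omega t}(P+L)
+4\rho^2\sin^2(\omega t)Z'^2 .
\]
As in Floquet theory \cite{Sh}, we look for
$\chi=\sum_{l\in\Z}e^{-i(\lambda+l\omega)t}v_l$, where $\lambda\in\R$ will be
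chosen independently of $n$. The coefficients of
$(i\partial_t-\widetilde H)\chi$ are those of $(\mathbf D-\mathbf M)v$, where
\begin{align*}
(\mathbf Dv)_l&=(\lambda+l\omega-H)v_l,\\
(\mathbf Mv)_l&=\rho(P-L)v_{l-1}+\rho(P+L)v_{l+1}
+\rho^2Z'^2(2v_l-v_{l-2}-v_{l+2}).
\end{align*}

\emph{Step 3: inversion away from the resonances.} For a sine series $f$, let
$|f|_1$ and $|f|_\infty$ be the $\ell^1$ and $\ell^\infty$ norms of its
coefficients in the basis $(\phi_m)$. If $|f|_\infty<\infty$ then
$f\in H^{-1}$. If $f\in H^1_0$ then $|f|_1\le C\|f'\|$. Use \eqref{coef} for
the multiplications by $P$ and $Z''$, and bound the other terms by their $L^1$
norms. For $f\in H_0^1$ this gives
\begin{equation}\label{M}
|(P\pm L)f|_\infty\le C(|f|_1+\eta\|f'\|),\qquad
|Z'^2f|_\infty\le C\eta^2|f|_1 .
\end{equation}

For $z>0$, let $\Pi_z$ be the projection on the $\phi_m$ with
$|m-\sqrt z|<\kappa$. Its rank is at most one. For $z\le0$ put $\Pi_z=0$. The
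operator $R_z=(z-H)^{-1}(1-\Pi_z)$ satisfies, uniformly in $z$,
\begin{equation}\label{R}
\|(R_zf)'\|\le C|f|_\infty,\qquad
|R_zf|_1\le C(1+|z|)^{-1/4}|f|_\infty .
\end{equation}
For $z\le0$ this follows from $|z-m^2|=|z|+m^2$. For $z>0$, factor
$|z-m^2|=|m-\sqrt z|(m+\sqrt z)$ and use the Cauchy--Schwarz inequality with
\[
\sum_{|m-\sqrt z|\ge\kappa}|m-\sqrt z|^{-2}\le C,\qquad
\sum_{m\ge1}(m+\sqrt z)^{-2}\le\frac C{1+\sqrt z}.
\]

Let $Y$ be the Banach space of sequences $g=(g_l)_{l\in\Z}$ with norm
$\sum_l|g_l|_\infty$. Let $\mathbf R$ and $\boldsymbol\Pi$ act on $g_l$ by
$R_{\lambda+l\omega}$ and $\Pi_{\lambda+l\omega}$, so that
$\mathbf{DR}=1-\boldsymbol\Pi$. Put $\mathbf S=\mathbf{MR}$. For $l\ne0$ we
have $|\lambda+l\omega|\ge\omega/2\to\infty$. Therefore \eqref{M} and
\eqref{R} give $\mathbf S=\mathbf S_0+o(1)$ in operator norm on $Y$, where
\[
(\mathbf S_0g)_{\pm1}=\rho(P\mp L)R_\lambda g_0,\qquad
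(\mathbf S_0g)_l=0\quad(l\ne\pm1).
\]
The operator $\mathbf S_0$ is uniformly bounded and $\mathbf S_0^2=0$. Hence
$\|\mathbf S^2\|\to0$, and $(1-\mathbf S)^{-1}$ is uniformly bounded on $Y$
for large $n$.

\emph{Step 4: the resonant part.} If $q\ne k$, put $\mu=y=0$. If $q=k$, let
$\mu$ be the root of least modulus of $\mu(\mu+\nu)=s\nu\gamma^2$, and put
$y=\rho\sigma\gamma/(\mu+\nu)$. In both cases $\mu\nu\ge0$,
$|y|\le\sqrt{s/\nu}$, and $\mu\to s\gamma^2\delta_{qk}$ as $|\nu|\to\infty$.
Moreover
\begin{equation}\label{eig}
\rho\sigma\gamma y\,\delta_{mk}=\mu\,\delta_{mq}\quad(m\in\N),\qquad
\rho\sigma\gamma\,\delta_{qk}=(\mu+\nu)y .
\end{equation}
Take $\lambda=q^2+\mu$. Define $v^0$ by $v^0_0=\phi_q$, $v_1^0=y\phi_N$ and
$v^0_l=0$ otherwise, and let $g=(\mathbf M-\mathbf D)v^0$. We claim that
\begin{equation}\label{claim}
\|\boldsymbol\Pi g\|_Y\to0,\qquad\sum_l|(\mathbf Rg)_l|_1\to0,\qquad
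\sum_l\|(\mathbf Rg)_l'\|\le C .
\end{equation}
We check this separately for three groups of terms of $g$.

The terms containing $Z'^2$ tend to zero in $Y$ by \eqref{M}, so they satisfy
\eqref{claim}.

The terms containing $L$ are multiples of $L\phi_q$, for $l=\pm1$, and of
$L\phi_N$, for $l=0,2$. Their $L^2$ norms are $O(n\eta)$, since
$\|Z''\|\le n\eta$. They involve only the $\phi_m$ with $m\le q+n/10$ in the
first case and $|m-N|\le n/10$ in the second. For these indices,
$|\lambda+l\omega-m^2|\ge n^2/2$ when $n$ is large. So $\boldsymbol\Pi$
annihilates these terms, and their images under $\mathbf R$ are $O(\eta)$ in
$H^1_0$.

The remaining terms, for $l=-1,0,1,2$ respectively, are
\[
\rho P\phi_q,\qquad\rho yP\phi_N-\mu\phi_q,\qquad
\rho P\phi_q-(\mu+\nu)y\phi_N,\qquad\rho yP\phi_N .
\]
They are bounded in $Y$, which gives the third assertion of \eqref{claim}, and
the second one for $l\ne0$. For $l=0$, each sine coefficient tends to zero by
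\eqref{P} and \eqref{eig}, and dominated convergence gives the first two
assertions. For large $n$ we have $\Pi_{\lambda-\omega}=0$. We also have
$\Pi_{\lambda+2\omega}=0$, by \eqref{pell} and
$\sqrt{\lambda+2\omega}=\sqrt2N+o(1)$. Finally, $\Pi_{\lambda+\omega}$ is the
projection on $\phi_N$, and the corresponding coefficient tends to zero by
\eqref{P} and \eqref{eig}. This proves \eqref{claim}.

\emph{Step 5: conclusion.} By \eqref{M} and \eqref{claim}, $\mathbf Sg\to0$ in
$Y$. Hence $h=(1-\mathbf S)^{-1}\mathbf Sg\to0$ in $Y$. Put
$v=v^0+\mathbf R(g+h)$. Since $(1-\mathbf S)(g+h)=g$,
\[
(\mathbf D-\mathbf M)v=-\boldsymbol\Pi(g+h).
\]
Both this sequence and $v-v^0$ tend to zero in $\ell^1(\Z;L^2)$.

For each $n$ we have $v\in\ell^1(\Z;H_0^1)$. The associated function $\psi$ is
therefore continuous with values in $H^1_0$. It solves the original equation
in $H^{-1}$, with a source term that is continuous in $L^2$ and tends to zero
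uniformly in $t$. Thus it is a mild solution, and Duhamel's formula applies.
Since $\|\psi(t)-e^{-i\lambda t}\phi_q\|\le|y|+o(1)$ uniformly in $t$, we
obtain
\[
\limsup_{n\to\infty}\ \sup_{0\le t\le T}
\|\Phi_u(t)\phi_q-e^{-i(q^2+\mu)t}\phi_q\|\le2\sqrt{s/\nu}.
\]
This holds for every $q$ and every equation. Letting $|\nu|\to\infty$ gives
$H+sD_k\in\cD$, and Proposition \ref{sat}(i) ends the proof.
\end{proof}

\subsection{Separation of the equations}

The operators $D_k$ play the role that non-resonance plays in \cite{C}. The
Vandermonde argument of that paper, which uses one transition, is replaced by
an argument on closed walks.

\begin{prop}\label{sep}
Assume (a) and (b) of Theorem \ref{interval}. Suppose that
$\max_j|\gamma_j|=1$ and that $D_k=\bigoplus_j\gamma_j^2E_{kk}\in\fs$ for all
$k$. Then $\cB(\cH_j)\subset\fg$ for every $j$ in $I=\{j:|\gamma_j|=1\}$.
\end{prop}

\begin{proof}
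For $x\in\R^I$, let $xE_{kl}$ be the operator equal to $x_jE_{kl}$ on $\cH_j$
for $j\in I$, and to zero on the other blocks. Products in $\R^I$ are taken
componentwise. A \emph{walk} is a sequence $\xi=(k_0,\dots,k_r)$ in $\N$ whose
consecutive terms differ. Its weight $b(\xi)\in\R^I$ is given by
$b_j(\xi)=\prod_{a=1}^r\langle\phi_{k_{a-1}},W_j\phi_{k_a}\rangle$.

\emph{If $k_0\ne k_r$, then $b(\xi)E_{k_0k_r}\in\fg$.} For $r=1$, apply to $W$
the spectral projections of $\ad D_{k_0}$ for the eigenvalue $1$ and of
$\ad D_{k_1}$ for the eigenvalue $-1$. As in (A1), these are polynomials in
$\ad D_{k_0}$ and $\ad D_{k_1}$. For $r>1$ we use induction, writing $k=k_0$
and $l=k_r$. If the walk visits some $m\notin\{k,l\}$, cut it there and use
$[xE_{km},yE_{ml}]=xyE_{kl}$. Otherwise it alternates between $k$ and $l$, and
we use $[[xE_{kl},yE_{lk}],zE_{kl}]=2xyzE_{kl}$.

\emph{For each $j\in I$, any two levels are joined by a walk with $b_j\ne0$.}
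Let $S_j=\{r\in\Z\setminus\{0\}:\widehat W_j(r)\ne0\}$. By (a), $1$ is a sum
of elements of $S_j$. By \eqref{coef},
\begin{equation}\label{toep}
\langle\phi_k,W_j\phi_{k+r}\rangle\to\widehat W_j(r)\qquad(k\to\infty).
\end{equation}
So every large $k$ is joined to $k+1$. The levels not joined to the large ones
form a finite set, and their eigenfunctions span a $W_j$-invariant space. If
this space were nonzero, multiplication by $W_j$ would have a trigonometric
polynomial as an eigenvector. Then $W_j$ would be constant, contrary to (a).

\emph{For $j\ne j'$ in $I$, some closed walk has $b_j\ne b_{j'}$.} Otherwise
\eqref{toep} gives
\[
\prod_a\widehat W_j(r_a)=\prod_a\widehat W_{j'}(r_a)
\]
for all nonzero integers $r_a$ with sum zero. The choice $(r,-r)$ shows that
$S_j=S_{j'}$ and that $\chi=\widehat W_{j'}/\widehat W_j$ takes the values
$\pm1$ on this set. The general relation shows that $\chi$ extends to a
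character of the group generated by $S_j$, which is $\Z$. So $\chi(r)\equiv1$
or $\chi(r)\equiv(-1)^r$, contrary to (b).

The closed walk $\xi$ just found can be based at any given $k$. Indeed, join
$k$ to its base point by a walk $\xi'$ with $b_j(\xi')\ne0$. Then $b(\xi')^2$
and $b(\xi')^2b(\xi)$ are weights of closed walks at $k$, and one of them
separates $j$ from $j'$.

The weights of closed walks at $k$, including the trivial walk, thus span a
unital subalgebra of $\R^I$ that separates points. This subalgebra is $\R^I$.
Continue these walks by a walk from $k$ to $l\neq k$ with $b_j\ne0$. We find
that $\fg$ contains the operator $E_{kl}$ of the block $j$ alone, and we
conclude by (A2).
\end{proof}

\subsection{Proof of Theorem \ref{interval}}

Assume (a) and (b), and let $J=\{j:\cB(\cH_j)\subset\fg\}$. Suppose that
$J\ne\{1,\dots,p\}$. Let $W'$ be obtained from $W$ by replacing $W_j$ with $0$
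for $j\in J$. Then $W'\in\fs$. By Proposition \ref{stark} applied to $W'$,
there is $\gamma$, vanishing on $J$ and with $\max|\gamma_j|=1$, such that
each path $e^{-it(H+sD_k)}$ is a limit of propagators of $H+u(t)W'$.
Proposition \ref{sat}(iii) and (i) give $D_k\in\fs$. Proposition \ref{sep}
then contradicts the definition of $J$. Hence $\fg=\cB$, and full tracking
holds.

Conversely, suppose that the greatest common divisor in (a) is $q>1$. By
\eqref{coef}, the closed span of the $\phi_k$ with $q\mid k$ is invariant
under the $j$-th equation. If (b) fails, the propagators of two equations
agree up to a scalar factor and, possibly, conjugation by the reflection
$x\mapsto\pi-x$. Full tracking fails in both cases. \qed

\section{Tracking in arbitrary domains}\label{S4}

\subsection{Creation of a potential}

In a general domain there may be no isolated level to tune to. We use a
localized plane wave instead, and we detune the field by more than the
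spectral width of this wave. This is the origin of the exponent $3/2$. Below,
a function on $\Omega_j$ is regarded as a multiplication operator that
vanishes on the other blocks.

\begin{prop}\label{pot}
Let $W^0$ be a family of real $C_b^\infty$ potentials. Let
$f\in C_c^\infty(\Omega_j)$ be real, $0<\beta<3/2$ and $s\ne0$. Put
$W^n=W^0+n^{-\beta}f(x)\cos(nx_1)$. There are controls $u_n$ such that the
propagators of $H+u_n(t)W^n$ converge to $e^{-it(H+sf^2)}$ on every $[0,T]$.
\end{prop}

\begin{proof}
By Proposition \ref{pert}, we may assume that $V_j=0$ near
$\operatorname{supp}f$. Choose $\theta$ with $1<\theta<\min(2,4-2\beta)$ and
set
\[
\nu=\operatorname{sign}(s)\,n^\theta,\qquad\omega=n^2+\nu,\qquad
\rho=\sqrt{s\nu/2},\qquad u_n(t)=4\rho n^\beta\cos\omega t .
\]
The primitive $w(t)=4\rho n^\beta\omega^{-1}\sin\omega t$ of $u_n$ has
amplitude $O(n^{\theta/2+\beta-2})=o(1)$.

Write $e_{kl}=e^{i(knx_1-l\omega t)}$ and
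$L=2\nabla W^0\cdot\nabla+\Delta W^0$. Multiplication by $e^{-iwW^0}$
preserves $D(H)$, and
$(i\partial_t-H-u_nW^n)e^{-iwW^0}=e^{-iwW^0}\mathcal L$, where
\[
\mathcal L=i\partial_t-H-iwL-w^2|\nabla W^0|^2-\rho f\sum_{k,l=\pm1}e_{kl}.
\]
Let $\psi(t)=e^{-it(H+sf^2)}\psi_0$, with $\psi_0$ in the domain of every
power of $H+sf^2$. Such vectors are dense. By Duhamel's formula, it is enough
to find smooth functions $\chi_1,\chi_2$, supported in $\operatorname{supp}f$,
such that $\chi_1$, $\chi_2$ and $\mathcal L(\psi+\chi_1+\chi_2)$ are $o(1)$
in $C([0,T];\cH)$.

By interior elliptic regularity, $\psi$ is smooth in $(t,x)$ near
$[0,T]\times\operatorname{supp}f$. An \emph{amplitude} is a smooth function of
$(t,x)$ supported in that set. Estimates on amplitudes are meant in every
$C^m$ norm. For an amplitude $g$,
\[
(i\partial_t-H)(e_{kl}g)=e_{kl}(d_{kl}+A_k)g,
\]
where $d_{kl}=l\omega-k^2n^2$ and $A_k=2ikn\partial_{x_1}+i\partial_t+\Delta$.
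We have $d_{\pm1,1}=\nu$, while $|d_{kl}|\ge n^2/2$ for fixed $l\ne k^2$ and
large $n$. The operator $A_k$ costs a factor $O(n)$.

Since $\psi(t)$ is bounded in $H^1$,
\begin{equation}\label{res0}
\mathcal L\psi=sf^2\psi-\rho f\psi\sum_{k,l=\pm1}e_{kl}+o(1).
\end{equation}
Fix an integer $r_0$ with $r_0(\theta-1)>\theta/2$, and define
\[
\chi_1=\sum_{k,l=\pm1}e_{kl}g_{kl},\qquad
g_{kl}=\frac\rho{d_{kl}}\sum_{r=0}^{r_0-1}
\Big(-\frac{A_k}{d_{kl}}\Big)^r(f\psi).
\]
Then $g_{kl}=O(n^{-\theta/2})$ and
\[
(d_{kl}+A_k)g_{kl}=\rho f\psi+O(\rho\,n^{r_0(1-\theta)})=\rho f\psi+o(1).
\]
So $(i\partial_t-H)\chi_1$ cancels the sum in \eqref{res0}. The product
$-\rho f(\sum e_{kl})\chi_1$ has bounded amplitudes, and the amplitude of
$e_{00}$ in it is
\[
-\rho f\sum_{k,l=\pm1}g_{kl}=-\frac{2\rho^2}\nu f^2\psi+o(1)=-sf^2\psi+o(1).
\]
This cancels the first term of \eqref{res0}. The other harmonics of the
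product have $k,l\in\{0,\pm2\}$ and $(k,l)\ne(0,0)$. The term $-iwL\chi_1$ has
amplitudes $o(n)$, with $k=\pm1$ and $l\in\{0,\pm2\}$. In all these cases
$l\ne k^2$. Thus
\[
\mathcal L(\psi+\chi_1)=\sum_{|k|,|l|\le2,\ l\ne k^2}e_{kl}h_{kl}+o(1),
\]
with amplitudes $h_{kl}=o(n)$.

Put $\chi_2=-\sum e_{kl}h_{kl}/d_{kl}$. Its amplitudes are $o(1/n)$. In
$\mathcal L\chi_2$, the terms carrying the factors $d_{kl}$ cancel the last
sum. All other terms are $o(1)$, because $A_k$, $wL$, $w^2|\nabla W^0|^2$ and
$\rho f$ each cost at most a factor $O(n)$.
\end{proof}

\subsection{Reduction to a cube}

\begin{prop}\label{cube}
If $\fs$ contains every real function in $L^\infty(\Omega_j)$, then
$\cB(\cH_j)\subset\fg$.
\end{prop}

\begin{proof}
\emph{Step 1: a wall.} Let $\Gamma$ be an open cube, with edges parallel to
the axes and with closure in $\Omega_j$. Put
$\Gamma_m=\{x\in\Gamma:\operatorname{dist}(x,\partial\Gamma)<1/m\}$. The
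operators
\[
K_m=H-V_j\mathbf 1_\Gamma+m^2\mathbf 1_{\Gamma_m}
\]
belong to $\cD$. Let $\mathcal Q$ be the form domain of $H$, and let
$\mathcal Q'$ be the subspace of its elements that vanish on $\Gamma$. The
elements of $\mathcal Q$ with zero trace on $\partial\Gamma$ form the closed
subspace $\mathcal Q_0=H_0^1(\Gamma)\oplus\mathcal Q'$, which is dense in
$\cH$. The form of $H-V_j\mathbf 1_\Gamma$, restricted to $\mathcal Q_0$,
defines an operator $K=(-\Delta_\Gamma)\oplus K'$, where $\Delta_\Gamma$ is
the Dirichlet Laplacian of the cube.

We show that $K\in\cD$. Let $g\in\cH$ and $v_m=(K_m-i)^{-1}g$. Testing the
equation with $v_m$ shows that $v_m$ is bounded in $\mathcal Q$ and that
$\|v_m\|_{L^2(\Gamma_m)}=O(1/m)$. By the trace inequality in a layer of width
$1/m$,
\[
\|v_m\|^2_{L^2(\partial\Gamma)}\le
C\big(m\|v_m\|^2_{L^2(\Gamma_m)}+m^{-1}\|\nabla v_m\|^2\big)\longrightarrow0 .
\]
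So every weak limit point $v$ of $(v_m)$ in $\mathcal Q$ lies in
$\mathcal Q_0$. Test the equation with an element of
$C_c^\infty(\Gamma)\oplus\mathcal Q'$. The term $m^2\mathbf 1_{\Gamma_m}$
contributes nothing for large $m$, and we get $v=(K-i)^{-1}g$. Moreover
$\|v_m\|^2=|\operatorname{Im}\langle v_m,g\rangle|\to\|v\|^2$. Hence
$K_m\to K$ in the strong resolvent sense, and $K\in\cD$.

\emph{Step 2: operators on the cube.} The space $L^2(\Gamma)$ is a tensor
product of $d_j$ spaces $L^2$ of an interval. Fix a coordinate $x_r$. Let
$\mathcal W(x_r)$ be the function \eqref{weier} with $\beta=1$, transported
affinely to the corresponding edge. The propagator of
$K+u(t)\mathcal W(x_r)\mathbf 1_\Gamma$ equals $e^{-itK'}$ on
$L^2(\Gamma)^\perp$. On $L^2(\Gamma)$ it is the tensor product of a controlled
one dimensional propagator and of free propagators.

Let $Q$ be a bounded self-adjoint operator on the $r$-th factor, and let
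$Q^{(r)}$ be the operator it induces on $L^2(\Gamma)$. By Theorem
\ref{interval}, after scaling, $e^{-it(K+sQ^{(r)})}$ is a limit of the above
propagators. Proposition \ref{sat}(iii) and (i) give $Q^{(r)}\in\fs$.

Let $(\phi_k)_{k\in\N^{d_j}}$ be the product sine basis of $L^2(\Gamma)$.
Suppose that $k_r\ne l_r$ for all $r$. Start from the multiplication operator
$\phi_k\phi_l\in\fs$. By (A1), we may apply to it the maps
$X\mapsto E^{(r)}_{k_rk_r}XE^{(r)}_{l_rl_r}$, for $r=1,\dots,d_j$, without
leaving $\fg$. The result is $(\int\phi_k^2\phi_l^2)E_{kl}$, so
$E_{kl}\in\fg$. For arbitrary $k\ne l$, write $E_{kl}=[E_{km},E_{ml}]$, where
$m$ differs from $k$ and from $l$ in every coordinate. By (A2),
$\cB(L^2(\Gamma))\subset\fg$.

\emph{Step 3: gluing.} Suppose that $\fg$ contains $\cB(L^2(O_1))$ and
$\cB(L^2(O_2))$, where $O_1,O_2$ are intersecting open sets. Form a basis of
$L^2(O_1\cup O_2)$ from orthonormal bases on $O_1\setminus O_2$, $O_1\cap O_2$
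and $O_2\setminus O_1$. Each $E_{kl}$ either belongs to one of the two
algebras, or equals $[E_{km},E_{ml}]$ with $\phi_m\in L^2(O_1\cap O_2)$. Hence
$\cB(L^2(O_1\cup O_2))\subset\fg$ by (A2).

Since $\Omega_j$ is connected, it is the union of an increasing sequence of
connected finite unions of cubes as above. Every bounded self-adjoint operator
on $\cH_j$ is the strong limit of its compressions to these sets, and so
belongs to $\fs$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $X=\prod_jX^\alpha(\Omega_j)$. For a path $c$ and $m\in\N$, let
$\mathcal O(c,m)$ be the set of $W\in X$ for which some propagator lies at
distance less than $1/m$ from $c$, in a fixed metric on paths. This set is
open, since replacing $W$ by $W'$ changes $\Phi_u(t)$ by at most
$\|u\|_{L^1}\|W-W'\|_{L^\infty}$. Full tracking is equivalent to the
trackability of a countable dense family of paths on each $[0,T]$, $T\in\N$.
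It therefore defines a $G_\delta$ subset of $X$. It remains to prove density.

Let $\alpha<3/2$ and choose $\beta\in(\alpha,3/2)$. For each $j$, fix a
countable set of real functions $f\in C_c^\infty(\Omega_j)$ that is uniformly
dense in $C_c(\Omega_j;\R)$. Consider the countably many paths
$c(t)=e^{-it(H+sf^2)}$ on $[0,T]$, with $s\ne0$ rational and $T\in\N$. Since
\[
\|n^{-\beta}f\cos(nx_1)\|_{C^\alpha}=O(n^{\alpha-\beta}),
\]
Proposition \ref{pot} shows that each $\mathcal O(c,m)$ is dense. By Baire's
theorem their intersection is dense.

For $W$ in this intersection, all the functions $f^2$ belong to $\fs$, by (F1)
and Proposition \ref{sat}(i). Taking uniform limits, differences, and then
bounded almost everywhere limits, we see that $\fs$ contains every real
function in each $L^\infty(\Omega_j)$. Proposition \ref{cube} gives $\fg=\cB$,
that is, full tracking.

Now let $\Omega_j=(0,\pi)$, let the $V_j$ be bounded, and let
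$\alpha<\beta<2$. The series \eqref{weier} converges in $X^\alpha$. If $W_j^0$
is smooth on $[0,\pi]$, two integrations by parts give
$\widehat{W_j^0}(m)=O(m^{-2})$. Put $W_j=W_j^0+\eta_j\mathcal W_\beta$. We can
choose arbitrarily small $\eta_j\ne0$ such that the numbers
$|\widehat W_j(1)|$ are nonzero and distinct. Then (a) and (b) hold, and
Theorem \ref{interval} applies with $\Lambda=\{2^r:r\ge0\}$. \qed

\subsection{Small controls: proof of Proposition \ref{small}}

We use the recurrence of the free motion, as in \cite{Keyl,L}. By Dirichlet's
approximation theorem, there are $t_n\to\infty$ with $e^{it_nH}\to1$ strongly.
Put $\Psi_u(t)=e^{itH}\Phi_u(t)$. This operator is constant while $u=0$.

Call a path \emph{slowly trackable} if the first inequality of \eqref{slow}
can be achieved, with $|u|\le\delta$, for all $F$ and $\varepsilon$. This
property is preserved by limits and by changes of time. Suppose that a control
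$u_1$ on $[0,T_1]$ is followed by zero up to time $t_*$, and then by $u_2$.
The resulting control $u$ satisfies
\[
\Psi_u(t_*+t)=e^{it_*H}\Psi_{u_2}(t)e^{-it_*H}\,\Psi_{u_1}(T_1).
\]
Taking $t_*=\theta+t_n$, we see that slowly trackable paths are stable under
concatenation, and under conjugation by $e^{i\theta H}$ for $\theta\in\R$.

Let $\fh$ be the set of self-adjoint $Q\in\cB$ such that both paths
$e^{\pm itQ}$ are slowly trackable on every $[0,T]$. By (F1), $\fh$ is closed
under strong limits of sequences. By the product and commutator formulas for
bounded operators, $\fh+i\fh$ is a Lie algebra.

A pulse of height $\pm\delta$ and length $h$ keeps $\Psi_u$ within
$h\delta\|W\|$ of $1$. It ends at $1\mp ih\delta W_h$, where
$\|W_h\|\le\|W\|$ and $W_h\to W$ strongly as $h\to0$. The concatenation of $m$
copies of this path, with $h=T/m$, converges to $e^{\mp it\delta W}$. Hence
$W\in\fh$.

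It follows that $\fh$ is invariant under conjugation by $e^{i\theta W}$, as
well as by $e^{i\theta H}$. By (F2) it is invariant under conjugation by all
$\Phi_u(T)$, and by density under all of $G$. Differentiating, we find that
$\fh+i\fh$ is a Lie ideal of $\cB$.

The density assumption also shows that no $W_j$ is constant. So $\cH_j$ has an
orthonormal basis with $\langle\phi_1,W_j\phi_2\rangle\ne0$. By (A1) the ideal
contains $E_{12}$, and by conjugation it contains every $E_{kl}$ with
$k\ne l$. The argument of (A2) gives $\fh+i\fh=\cB$. By Proposition
\ref{dense}, every path is slowly trackable. Extending the control by zero up
to $T_u=t_n$, with $n$ large, gives the second inequality of \eqref{slow}.
\qed

\section{Smooth potentials and one-sided controls prevent full tracking}
\label{S5}

We end by showing that roughness of $W$, and large controls of both signs, are
needed. Part (ii) below agrees with the example of \cite[Section 5]{C}, where
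$u\ge0$. The change of gauge used in part (i) is a classical tool for
small-time obstructions, see \cite{BCT}.

\begin{prop}\label{no}
The full tracking property fails in each of the following cases:
\begin{itemize}
\item[(i)] some $W_j$ is of class $C^2$ on a nonempty open set
$O\subset\Omega_j$;
\item[(ii)] the controls must take their values in a fixed half-line.
\end{itemize}
\end{prop}

\begin{proof}
We consider one equation, drop the index $j$, and put $O=\Omega$ in case (ii).
Assume that full tracking holds.

Suppose first that $W$ is not almost everywhere zero on $O$. Choose unit
vectors $\psi_0,\psi_1\in L^2(O)$, carried by disjoint sets, with
$W\psi_0\ne0$. Choose $r>0$ with $r\|W\|<2\pi$. Let
$\xi(s)=\cos(s)\psi_0+\sin(s)\psi_1$. There are controls $u_n$ such that
\[
\|\Phi_{u_n}(t)\psi_0-\xi(nt)\|\le1/n\qquad(0\le t\le1/n).
\]
Put $w_n(t)=\int_0^tu_n$. Let $t_n$ be the first time at which $|w_n|=r$, or
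$t_n=1/n$ if there is none. Along a subsequence, $nt_n\to s\in[0,1]$ and
$w_n(t_n)\to w$, where $s=1$ or $|w|=r$. We claim that
\begin{equation}\label{rigid}
\xi(s)=e^{-iwW}\psi_0 .
\end{equation}

In case (i), let $\phi\in C_c^\infty(O)$. Then $e^{-iw_nW}\phi\in D(H)$, and
for $t\le t_n$,
\[
\Big|\frac d{dt}\big\langle e^{-iw_n(t)W}\phi,\Phi_{u_n}(t)\psi_0\big\rangle\Big|
\le\sup_{|a|\le r}\|He^{-iaW}\phi\|<\infty .
\]
Since $t_n\to0$, this gives \eqref{rigid}.

In case (ii), suppose for instance that $u_n\ge-M$ with $M\ge0$. Then
$\|u_n\|_{L^1(0,t_n)}\le r+2M$. By Duhamel's formula,
\begin{multline*}
\|e^{it_nH}\Phi_{u_n}(t_n)\psi_0-e^{-iw_n(t_n)W}\psi_0\|\\
\le(r+2M)\sup_{t\le1/n,\ |a|\le r}
\|(e^{itH}We^{-itH}-W)e^{-iaW}\psi_0\|\longrightarrow0,
\end{multline*}
and \eqref{rigid} follows again.

The right-hand side of \eqref{rigid} is orthogonal to $\psi_1$, so $s=0$.
Hence $|w|=r$ and $e^{-iwW}\psi_0=\psi_0$. By the choice of $r$, this forces
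$W\psi_0=0$, a contradiction.

If $W=0$ almost everywhere on $O$, take any orthonormal
$\psi_0,\psi_1\in L^2(O)$ and $t_n=1/n$. The estimate of case (i) holds with
the bound $\|H\phi\|$, whatever $w_n$ is. It gives $\xi(1)=\psi_0$, which is
again a contradiction.
\end{proof}

\end{document}
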